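# Estimation of the Noise in a Multiplicative Mixed Fractional Stochastic Heat Equation from Observations at One Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the heat equation on the real line with initial value one and a multiplicative, time-independent, centered stationary Gaussian noise. The spectral density of the noise is unknown. It is subject only to two integrability conditions, which hold for every generalized mixed fractional noise. We prove that one realization of the solution, observed without error at one point of space along a sequence of distinct times with a limit point in $(0,\infty)$, determines the spectral density almost surely. It follows that the covariance of the noise has a strongly consistent estimator. In the mixed fractional case, so do the number of components, all the Hurst indices in $(0,1)$ and all the intensities. The proof recovers the density of states of the associated random Schrödinger operator from the observations, and shows that the density of states determines the law of the Gaussian potential. No rate of convergence is obtained.

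**Keywords:** Stochastic heat equation; Generalized mixed fractional Brownian motion; Parabolic Anderson model; Density of states; Strong consistency.

**AMS Subject Classification (2020):** 60G22, 60H15, 60H25, 62M09, 34A55.

## 1. Introduction

A generalized mixed fractional Brownian motion has the form
$$W=\sigma_1W^{H_1}+\dots+\sigma_mW^{H_m},\qquad 0<H_1<\dots<H_m<1,\quad \sigma_j>0,\tag{1.1}$$
with independent fractional Brownian motions $W^{H_j}$; see Mishura and Zili (2018). Inference for the heat equation with an additive space-only noise is developed in Avetisian and Ralchenko (2020, 2023), Cialenco and Kim (2020) and Prakasa Rao (2025). The last paper takes the noise (1.1) with $m=2$ and asks for estimators of its parameters from discrete observations. It estimates one index when the other is known, and the intensities when both indices are known. Its method uses the linear dependence of the solution on the noise and averages over a growing number of sites. Our aim is to do without the linearity, the spatial averaging and the parametric form of the noise.

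We consider the equation
$$\Big(\frac{\partial u}{\partial t}-\frac12\frac{\partial^2u}{\partial x^2}\Big)(t,x)=u(t,x)\,\dot W_x,\qquad u(0,x)=1,\qquad t>0,\ x\in\mathbb R,\tag{1.2}$$
known as the parabolic Anderson model. The product is understood pathwise. The function $u-1$ starts from zero and is driven by $(1+(u-1))\dot W$, so the additive equation is the first order approximation of (1.2).

Here $W$ is a continuous centered Gaussian process with stationary increments and $W_0=0$. We assume that $E(\int\varphi\,dW)^2=\int|\hat\varphi|^2f\,dk$, where $\hat\varphi(k)=\int e^{ikx}\varphi(x)dx$ and the even function $f\ge0$ satisfies

**(A1)** $\int f(k)^q(1+k^2)^{-1}dk<\infty$ for some $q>1$;

**(A2)** $\int f(k)^{-1}(1+k^2)^{-q_0}dk<\infty$ for some $q_0>0$.

For (1.1), $f$ is a positive combination of the powers $|k|^{1-2H_j}$, and both conditions hold.

We observe $u(t_1,0),u(t_2,0),\dots$ without error, where the fixed times $t_i>0$ are distinct and have a limit point in $(0,\infty)$. They may all lie in an arbitrarily short interval. Our main result, Theorem 6.1, states that under (A1) and (A2) these observations determine $f$ almost surely. It also gives the existence of strongly consistent estimators based on the first $n$ observations.

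No local argument can prove this. If $m=2$ and $H_2-H_1>1/4$, the laws of $W$ and $\sigma_1W^{H_1}$ are equivalent on every bounded interval (Cheridito (2001), van Zanten (2007)). Thus $H_2$ cannot be found even from the whole path of the noise on such an interval. It has to be read from the influence of arbitrarily distant parts of the medium, and this influence is nonlinear.

The closest results known to us for multiplicative models recover either local features from one realization or the law from averaged data. Li, Hu and Yan (2026) estimate parameters from temporal variations. Caro, Helin and Lassas (2016) recover the principal symbol of the covariance of a potential from one realization of backscattering data. Gaudreau Lamarre and Pan (2025) recover the variance of a planar white noise potential from one realization of the eigenvalues. Caro, Helin, Kujanpää and Lassas (2018) determine the law of a Gaussian potential from correlation data, and Cârstea (2026) treats finite-dimensional random potentials through the averaged Green's operator.

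The proof has three steps. Let $N$ be the density of states measure and $L$ the Lyapunov exponent of $-d^2/dx^2-2\dot W$.

1. An eigenfunction with eigenvalue $\lambda$, located near $x$, enters $u(\cdot,0)$ with an amplitude of about $e^{-L(\lambda)|x|}$. Counting the amplitudes above a small level therefore gives the measure $\kappa(d\lambda)=N(d\lambda)/L(\lambda)$ (Section 4).
2. By the Thouless formula, $L$ solves the *linear* equation $\Delta L=2\pi\kappa L$ in the plane. We show that this determines $N$ (Theorem 5.2).
3. The measure $N$ determines $f$ (Theorem 5.1).

The first step relies on Anderson localization. This is proved for white noise in Dumaz and Labbé (2022), and for certain regular Gaussian potentials in Fischer, Leschke and Müller (2000). We need a quantitative form for rough, long-range dependent noise. We derive it in Section 3, using ideas of Kotani (1984), Kotani and Simon (1987) and Ruelle (1979).

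## 2. Preliminaries

Conditions (A1) and (A2) are assumed unless we say otherwise. The letter $I$ denotes a compact interval, $|S|$ is Lebesgue measure, and $C,c$ are positive constants. Put
$$X=-2W,\qquad V=X',\qquad \mu(dk)=4f(k)dk,\qquad \|\varphi\|_\mu^2=\int|\hat\varphi|^2d\mu .$$
Then (1.2) reads $\partial_tu=-\frac12\mathcal Hu$ with $\mathcal H=-d^2/dx^2+V$.

Hölder's inequality and (A1) give $\|\varphi\|_\mu^2\le C(\sup_k(1+k^2)|\hat\varphi(k)|^2)^{1/q}\|\varphi\|_2^{2-2/q}$. In particular,
$$EX_x^2\le C|x|^{1-1/q}\quad(|x|\le1),\qquad \|\varphi\|_\mu^2\le C\ell^{1/q}\|\varphi\|_{H^1}^2\quad(\varphi\in H^1_0(0,\ell)).\tag{2.1}$$
The oscillation $\omega_j$ of $X$ on $[j,j+1]$ has Gaussian tails. Since $\mu$ has an even density, $V$ is mixing under shifts and its law is invariant under reflection.

By (A2), every $h\in C_c^\infty$ is a Cameron–Martin direction. Thus $V+h$ and $V$ have equivalent laws. Moreover, for $h\neq0$, we can write $V=V^\circ+\xi h$, where $\xi$ is a nondegenerate normal variable independent of $V^\circ$. From now on $h$ is a fixed smooth function, positive on $(0,1)$ and zero elsewhere, with $\int h=1$.

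Let $B$ be a Brownian motion with generator $d^2/dx^2$. We write $\mathbf E$ for its expectation when $B_0=0$, and $\mathbf E_{x,y}$ for that of the bridge from $x$ to $y$ in time $t$. Put
$$Q_t=\int\Big|\int_0^te^{ikB_s}ds\Big|^2\mu(dk).$$

**Lemma 2.1** Suppose only that $\int(1+k^2)^{-1}d\mu<\infty$, and let $\theta,T>0$. Then $\mathbf Ee^{\theta Q_t}$ and $\mathbf E_{0,0}e^{\theta Q_t}$ are bounded for $t\le T$, and $\mathbf E_{x,y}e^{\theta Q_t}<\infty$. The bounds are uniform over any family of $\mu$ for which the measures $(1+k^2)^{-1}\mu$ are bounded and tight.

**Proof:** For $|k|\ge1$, Itô's formula gives
$$\Big|k\int_0^te^{ikB_s}ds\Big|\le2+\Big|\int_0^te^{ikB_s}dB_s\Big|.$$
Hence $\mathbf E\exp(ck^2|\int_0^te^{ikB_s}ds|^2)\le C$ for $t\le T$. Choose $k_0\geq 1$ with $\theta\int_{|k|>k_0}k^{-2}d\mu\le c$, and apply Jensen's inequality to this part of $Q_t$. The other part is at most $T^2\mu([-k_0,k_0])$.

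Each half of a bridge has a bounded density with respect to Brownian motion, with bound $\sqrt2$ if $x=y$. The Cauchy–Schwarz inequality completes the proof. ∎

For a bounded interval $J$, let $\mathcal H_J$ be the Dirichlet operator with form $\int(\varphi')^2-2\int X\varphi\varphi'$ on $H_0^1(J)$. The kernel $p^J_t$ of $e^{-t\mathcal H_J}$ depends continuously on $X\in C(\bar J)$. Mollify $X$ and apply the Feynman–Kac formula; Lemma 2.1 bounds the second moments uniformly. In the limit we find that $p_t^J$ is nonnegative, increases with $J$, and satisfies
$$Ep_t^J(x,y)=(4\pi t)^{-1/2}e^{-(x-y)^2/4t}\,\mathbf E_{x,y}\big[e^{Q_t/2};\,B[0,t]\subset J\big].\tag{2.2}$$
Let $p_t=\lim_{J\uparrow\mathbb R}p_t^J$. The solution of (1.2) is defined as
$$u(t,x)=\int p_{t/2}(x,y)\,dy .$$
This is the usual Feynman–Kac solution (cf. Hu, Huang, Nualart and Tindel (2015)). By (2.2) and Lemma 2.1, for $t\le T$,
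$$E\int_j^{j+1}p_t(0,y)dy\le Ce^{-cj^2},\tag{2.3}$$
$$\Lambda(t):=Ep_t(0,0)=(4\pi t)^{-1/2}\,\mathbf E_{0,0}e^{Q_t/2}\le Ct^{-1/2}.\tag{2.4}$$
Also, $\ell^{-1}E\operatorname{tr}e^{-t\mathcal H_{(0,\ell)}}$ increases to $\Lambda(t)$ as $\ell\to\infty$.

A solution of $-\psi''+V\psi=z\psi$ is a $C^1$ function for which $y=\psi'-X\psi$ satisfies $y'=-Xy-(X^2+z)\psi$. Adding a constant to $X$ does not change the solutions. We write $\Psi=(\psi,\psi')$, and define the transfer matrix by $\Psi(x)=T_x(z)\Psi(0)$. It has determinant one and is entire in $z$ of order at most $1/2$. Every solution satisfies
$$(\operatorname{Im}\psi'\bar\psi)'=-(\operatorname{Im}z)|\psi|^2.\tag{2.5}$$
Put $r_j=1+\omega_j+|z|^{1/2}$ and $K_j=e^{C_0r_j}$, with a large absolute constant $C_0$. When $z$ varies in a compact set we use the largest $|z|$. All moments of $K_j$ are finite.

**Lemma 2.2** For every solution and all $x,x'\in[j,j+1]$,
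$$|\Psi(x')|\le K_j|\Psi(x)|,\qquad|\Psi(x)|^2\le K_j\int_j^{j+1}|\psi|^2 .$$
If $z$ and $\psi\not\equiv0$ are real, then $\psi$ has at most $Cr_j^2$ zeros in $[j,j+1]$, and
$$|\{x\in[j,j+1]:|\psi(x)|\le\delta|\Psi(x)|\}|\le K_j\delta .$$

**Proof:** Take $j=0$, $X_0=0$ and $r=r_0$. The linear system for $(\psi,y/r)$ has a coefficient matrix of norm at most $2r$, which gives the first bound. It also shows that the solutions with data $(1,0)$ and $(0,1)$ are $1+O(rx)$ and $x(1+O(rx))$ on $[0,c/r]$. Hence $\int_0^1|\psi|^2\ge cr^{-3}|\Psi(0)|^2$, which gives the second bound.

In the real case, the angle defined by $\tan\theta=\psi/y$ satisfies
$$\theta'=\cos^2\theta+X\sin2\theta+(X^2+z)\sin^2\theta .$$
Thus $|\theta'|\le Cr^2$, and $\theta'\ge1/2$ when $|\sin\theta|\le c/r$. Since $|\psi|\le\delta|\Psi|$ implies $|\sin\theta|\le r\delta$, the remaining claims follow. ∎

Let $\psi_N,\psi_D$ be the solutions with data $(1,0)$ and $(0,1)$ at $0$. For $z=i$, (2.5) shows that $|\Psi_D(x)|$ is bounded below for $|x|\ge1$. Since $\sum K_j^{-1}$ diverges in both directions, $\psi_D$ is square integrable at neither end. So both ends are almost surely in the limit point case.

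We use the following consequences of Weyl's theory (Eckhardt, Gesztesy, Nichols and Teschl (2013); see also Dumaz and Labbé (2022)). The operator $\mathcal H$ is self-adjoint, has simple eigenvalues, and is the strong resolvent limit of the $\mathcal H_J$. There are a maximal spectral measure $\rho$ and, for $\rho$-almost every $\lambda$, real solutions $\psi_1,\psi_2$, not both zero, such that for bounded $w\ge0$
$$\rho_w(S):=\operatorname{tr}\big(w^{1/2}1_S(\mathcal H)w^{1/2}\big)=\int_S\int w\,(\psi_1^2+\psi_2^2)\,dx\,\rho(d\lambda).\tag{2.6}$$
In particular, $\rho_h$ is equivalent to $\rho$. The *density of states measure* is $N=E\rho_h$. By stationarity, $E\rho_w=N\int w$.

For compactly supported $\varphi\in L^2$ and $t>0$,
$$\sup_J\langle\varphi,e^{-t\mathcal H_J}\varphi\rangle\le\|\varphi\|_2^2\int_{\operatorname{supp}\varphi}p_t(x,x)dx<\infty\quad\text{a.s.}$$
Strong resolvent convergence and uniform integrability therefore show that $p_t$ is the kernel of the possibly unbounded operator $e^{-t\mathcal H}$. Computing $E\|e^{-t\mathcal H/2}h^{1/2}\|_{HS}^2$, we obtain
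$$\int e^{-t\lambda}N(d\lambda)=\Lambda(t).\tag{2.7}$$

## 3. Decay of the eigenfunctions

**Lemma 3.1** Let $(\mathcal B_\lambda)_{\lambda\in I}$ be jointly measurable events, each invariant under $V\mapsto V+gh$ for all $g\in\mathbb R$. Then
$$E\int_I1_{\mathcal B_\lambda}\,\rho_h(d\lambda)\le C_I\int_IP(\mathcal B_\lambda)^{1/2}d\lambda .$$
The same bound holds for $\mathcal H_J$, uniformly in $J$. Moreover, $E[\omega_0^p\rho_h(I)]<\infty$ for all $p>0$.

**Proof:** Fix $V^\circ$ and consider $\mathcal H_J$ with potential $V^\circ+gh$. The derivative in $g$ of an eigenvalue is $\int h\phi^2$, where $\phi$ is the normalized eigenfunction. If $n_g(\lambda)$ is the number of eigenvalues below $\lambda$, it follows that
$$\int_{-G}^G\rho_h(S)\,dg=\int_S\big(n_{-G}(\lambda)-n_G(\lambda)\big)d\lambda .$$
Now $n_g(\lambda)$ counts the zeros of the solution vanishing at the left end of $J$. To the left of $0$ this solution does not depend on $g$. To the right of $1$ the two counts differ by at most one, by Sturm's separation theorem. By Lemma 2.2, the last integral is at most $C_I(1+\omega_0^\circ+G)^2|S|$, where $\omega_0^\circ$ refers to $V^\circ$.

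This bound passes to $\mathcal H$ for open $S$ by Fatou's lemma, and then to Borel $S$ by regularity. Summing over $G=1,2,\dots$ against the normal density of $\xi$ gives, for $S\subset I$ and $p\ge0$,
$$E[(1+|\xi|)^p\rho_h(S)\mid V^\circ]\le C(1+\omega^\circ_0)^2|S| .$$
The set $S=\{\lambda:\mathcal B_\lambda\text{ occurs}\}$ depends only on $V^\circ$, so the Cauchy–Schwarz inequality proves the first claim. The last claim follows from $\omega_0\le\omega_0^\circ+|\xi|$. ∎

For integers $\ell\ge2$, put $F_\ell(z)=\log|\psi_D(\ell,z)|$ and $L_\ell=EF_\ell/\ell$. The next lemma contains the Thouless formula.

**Lemma 3.2** The functions $L_\ell$ converge locally uniformly on $\mathbb C$ to a continuous function $L$. For nonreal $z$, $L(z)=\lim\ell^{-1}E\log\|T_\ell(z)\|$. Furthermore,
$$\Delta L=2\pi N,\qquad0\le L(z)\le C(1+|z|^{1/2}),\tag{3.1}$$
and $0\le\partial_\eta L_\ell(\lambda+i\eta)\le C_I$ for $\lambda\in I$ and $0<\eta\le2$.

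**Proof:** Let $\eta=|\operatorname{Im}z|>0$. Suppose that a solution has real data at one end of $[0,\ell]$. By (2.5) and Lemma 2.2, at the other end it satisfies $|\Psi|\le K|\psi|/\eta$, with $K=K_0$ or $K_{\ell-1}$. Apply this to $\psi_D$, to $\psi_N$, and to
$$\tilde\psi=\psi_D(\ell)\psi_N-\psi_N(\ell)\psi_D,$$
which has data $(0,-1)$ at $\ell$. We get
$$|\psi_D(\ell,z)|\le\|T_\ell(z)\|\le2K_0K_{\ell-1}\eta^{-2}|\psi_D(\ell,z)|.\tag{3.2}$$
By subadditivity, $L_\ell(z)$ therefore has the stated limit for nonreal $z$, and this limit lies between $0$ and $E\log K_0$.

Let $N_\ell$ be $\ell^{-1}$ times the mean eigenvalue counting measure of $\mathcal H_{(0,\ell)}$. Hadamard's factorization gives
$$L_\ell(z)=L_\ell(i)+\int\log\Big|\frac{\lambda-z}{\lambda-i}\Big|\,N_\ell(d\lambda).\tag{3.3}$$
The Laplace transforms of the $N_\ell$ increase to that of $N$. Hence $N_\ell\to N$ vaguely. By (2.4), $N_\ell((-\infty,\lambda])$ is at most $C\sqrt\lambda$ for $\lambda\ge1$ and at most $Ce^\lambda$ for $\lambda\le1$. Lemma 3.1, integrated over translates of $h$, shows that the $N_\ell$ have locally bounded densities, uniformly in $\ell$.

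These bounds allow us to pass to the limit in (3.3), locally uniformly in $z$. They also bound the derivative of (3.3) in $\eta$, which is a Poisson integral of $N_\ell$. ∎

**Lemma 3.3** $L(z)>0$ for all $z\in\mathbb C$.

**Proof:** By the minimum principle it suffices to consider real points. Suppose that $L(\lambda)=0$ and let $z=\lambda+i\eta$ with $0<\eta\le1$. Then $L(z)\le C\eta$.

Let $\psi_\pm$ be the solutions that are square integrable at $\pm\infty$, and put
$$\zeta_+=\psi_+'/\psi_+,\qquad\zeta_-=\overline{\psi_-'/\psi_-},\qquad Z_+(x)=\int_x^\infty|\psi_+|^2,\qquad Z_-(x)=\int_{-\infty}^x|\psi_-|^2 .$$
The processes $\zeta_\pm$ are stationary. By (2.5), $\operatorname{Im}\zeta_\pm=\eta Z_\pm/|\psi_\pm|^2$, so that $(\log Z_\pm)'=\mp\eta/\operatorname{Im}\zeta_\pm$. Also $Z_+(j)\ge K_j^{-1}\|T_j\|^{-2}|\Psi_+(0)|^2$. The ergodic theorems of Birkhoff and Kingman, and reflection, now give
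$$E(1/\operatorname{Im}\zeta_\pm)\le2L(z)/\eta\le C .$$
Moreover,
$$\int_0^1\frac{dx}{\operatorname{Im}\zeta_+(x)}\ge\frac{\int_0^1|\psi_+|^2}{\eta Z_+(0)}\ge\frac{1+|\zeta_+(0)|^2}{K_0\operatorname{Im}\zeta_+(0)} .$$
Hence the laws of $\zeta_+(0)$, and likewise those of $\zeta_-(0)$, are tight in the open upper half-plane as $\eta\to0$.

Let $d$ be the hyperbolic distance and consider
$$\tau_\eta=\cosh^{-2}\tfrac12d(\zeta_+,\zeta_-)=\frac{4\operatorname{Im}\zeta_+\operatorname{Im}\zeta_-}{|\zeta_+-\bar\zeta_-|^2}=\frac{4\eta^2Z_+Z_-}{|\psi_+'\psi_--\psi_+\psi_-'|^2}.$$
The last denominator does not depend on $x$, and $\tau_\eta\le1$. Thus $E|\tau_\eta(x)-\tau_\eta(0)|\le C\eta|x|$. Along a sequence $\eta\to0$, $\tau_\eta(0)$ converges weak\* in $L^\infty(P)$. The limit is shift invariant, hence a constant $c_0$, and $c_0>0$ by tightness. The law of $V+gh$ has a density with respect to that of $V$, so
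$$E\,\tau_\eta(0;V+gh)\to c_0\quad\text{for every }g.\tag{3.4}$$

Adding $gh$ changes neither $\zeta_-(0)$ nor $\zeta_+(1)$. The new $\zeta_+(0)$ is the Möbius image of $\zeta_+(1)$ under $T_1(z;V+gh)^{-1}$. As $\eta\to0$, this matrix tends to a real matrix $M_g$. The latter acts as a hyperbolic isometry and moves $i$ a distance $2\log\|M_g\|$. If $\|M_g\|\to\infty$ as $g\to\infty$, tightness makes the limit in (3.4) arbitrarily small for large $g$, which is a contradiction.

It remains to prove that $\|M_g\|\to\infty$. Suppose that it stays bounded along a sequence $g\to\infty$. For the potential $V+gh$, let $\psi=\psi_N/\max_{[0,1]}|\psi_N|$. Integration by parts on $[0,1]$ gives
$$\int(\psi')^2+g\int h\psi^2=[\psi\psi']_0^1+\lambda\int\psi^2-\int\psi^2dX\le C+C\|\psi'\|_2 .$$
A subsequence then converges uniformly to a function with maximum modulus one and $\int h\psi^2=0$. This is impossible. ∎

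**Lemma 3.4** For all $\varepsilon,p>0$,
$$\sup_{\lambda\in I}P\big(\big|\log\|T_\ell(\lambda)\|-\ell L(\lambda)\big|>\varepsilon\ell\big)\le C\ell^{-p}.$$

**Proof:** Let $z=\lambda+i\eta$ with $0<\eta\le2$. By variation of constants, the derivative of $F_\ell(z)$ with respect to $X$ in a direction $Y$ is $\operatorname{Re}\int G\,dY$, where
$$G=\psi_D\tilde\psi/\psi_D(\ell)\in H_0^1(0,\ell).$$
The Wronskian of $\psi_D$ and $\tilde\psi$ has modulus $|\psi_D(\ell)|$, and their logarithmic derivatives have imaginary parts of opposite signs. So (2.5) gives, for $1\le j\le\ell-1$,
$$|\psi_D(\ell)|\ge2\eta\Big(\int_0^j|\psi_D|^2\int_j^\ell|\tilde\psi|^2\Big)^{1/2}\ge\frac{2\eta|\Psi_D(j)||\tilde\Psi(j)|}{(K_{j-1}K_j)^{1/2}} .$$
Hence $|G|+|G'|\le C(K_{j-1}K_j)^3/\eta$ on $[j-1,j+1]$.

The Gaussian inequality of Pisier (1986) states that, for $s\geq1$,
$$\|F(X)-EF(X)\|_{L^s}\le\frac\pi2\|F'(X)Y\|_{L^s},$$
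where $Y$ is an independent copy of $X$. With (2.1) it yields
$$\|F_\ell(z)-\ell L_\ell(z)\|_{L^s}\le C_s\eta^{-1}\ell^{1-2\alpha},\qquad\alpha=(1-1/q)/4 .$$

Take $\eta=\ell^{-\alpha}$. Outside an event of probability $O(\ell^{-p})$ the following hold:

- $|F_\ell-\ell L_\ell|\le\ell^{1-\alpha/2}$ at $\lambda+i\eta$ and at $\lambda+2i\eta$;
- $\log(K_0K_{\ell-1})\le\sqrt\ell$;
- every eigenvalue of $\mathcal H_{(0,\ell)}$ is at a distance $d\ge\ell^{-p-1}$ from $\lambda$.

The last statement uses the bound on the density of $N_\ell$. For such $d$,
$$\log\frac{d^2+\eta^2}{d^2}\le C(\log\ell)\log\frac{d^2+4\eta^2}{d^2+\eta^2}.$$
Summing over the eigenvalues and using Lemma 3.2, we get
$$F_\ell(\lambda+i\eta)-F_\ell(\lambda)\le C(\log\ell)\big(F_\ell(\lambda+2i\eta)-F_\ell(\lambda+i\eta)\big)\le C\ell^{1-\alpha/2}\log\ell .$$
Thus $\log\|T_\ell(\lambda)\|\ge F_\ell(\lambda)\ge\ell L(\lambda)-o(\ell)$.

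Each entry of $T_\ell$ has order at most $1/2$ and, by (2.5), only real zeros. Its modulus at $\lambda$ is therefore at most its modulus at $\lambda+i\eta$. Now (3.2) gives the upper bound. ∎

**Theorem 3.1** Almost surely, $\mathcal H$ has an orthonormal basis of real, exponentially decaying eigenfunctions $\phi_n$, with eigenvalues $\lambda_n$. Define a measure $P_I$ on pairs $(\lambda,\pm\phi)$, of total mass $N(I)$, by
$$E_I\Gamma=E\sum_{\lambda_n\in I}\Big(\int h\phi_n^2\Big)\Gamma(\lambda_n,\phi_n).$$
Write $\Phi=(\phi,\phi')$, and let $D_\varepsilon$ be the least positive integer such that
$$\big|\log|\Phi(x)|+L(\lambda)|x|\big|\le\varepsilon|x|\quad\text{for all }|x|\ge D_\varepsilon .$$
Then $D_\varepsilon$ has all moments finite under $P_I$, for every $\varepsilon>0$.

**Proof:** We may take $\varepsilon$ small compared with $\min_IL$. Fix $\lambda\in I$ and write $L=L(\lambda)$. By Lemma 3.4, outside an event of probability $O(\ell^{-p})$ we have $|\log\|T_j\|-jL|\le\varepsilon j$ and $K_j\le e^{\varepsilon j}$ for all $j\ge\ell$.

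Let $v_j$ be a unit vector most contracted by $T_j$. Then
$$\|T_{j+1}\|\,|\sin\angle(v_j,v_{j+1})|\le|T_{j+1}v_j|\le K_j/\|T_j\| .$$
So the directions $v_j$ converge to a direction $v$, with error $O(e^{-(2L-3\varepsilon)j})$. It follows that $e^{-(L+\varepsilon)j}\le|T_jv|\le Ce^{-(L-4\varepsilon)j}$ for $j\ge\ell$.

Shift the potential by one and rename $\varepsilon$. Outside an event of probability $O(\ell^{-p})$, there is then a solution with
$$\big|\log(|\Psi_+(x)|/|\Psi_+(1)|)+Lx\big|\le\varepsilon x,\qquad x\ge\ell.\tag{3.5}$$
The analogous statement holds on the left, with normalization at $0$. These events are invariant under $V\mapsto V+gh$.

By Lemma 3.1, almost surely, for $\rho$-almost every $\lambda$ there is an exponentially decaying solution at each end. Since the Wronskian is constant, $|\Psi|$ grows exponentially at that end for every independent solution. On the other hand, $E\rho_w(I)<\infty$ for $w=(1+x^2)^{-1}$. So by (2.6), for $\rho$-almost every $\lambda$, some nonzero solution has $\int w\psi^2<\infty$. By Lemma 2.2 and $\log K_j=o(|j|)$, it must decay at both ends. Thus $\rho$ is carried by the eigenvalues.

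Lemma 3.1 also shows that the following hold outside a set of $P_I$-measure $O(\ell^{-p})$. The eigenfunction satisfies (3.5) and its left analogue for $|x|\ge\sqrt\ell$, and $\log K_j\le\ell^{1/4}$ for $|j|\le\sqrt\ell+1$. (For $j=0$ we use the last claim of that lemma.) Then $\log|\Phi|$ varies by $O(\ell^{3/4})$ on $[-\sqrt\ell,\sqrt\ell]$. Since $\|\phi\|_2=1$, both $\log|\Phi(0)|$ and $\log|\Phi(1)|$ are $O(\ell^{3/4})$. Hence $D_{2\varepsilon}\le\ell$ if $\ell$ is large. ∎

## 4. Estimation of $N/L$ from observations at one point

Put
$$\kappa(d\lambda)=\frac{N(d\lambda)}{L(\lambda)},\qquad a_n=\phi_n(0)\int\phi_n .$$
By Lemma 3.3, $\kappa$ is locally finite.

**Lemma 4.1** Almost surely, $\int\phi_n\ne0$ for every $n$.

**Proof:** Fix $\lambda$. Almost surely there are real solutions $\psi_\pm$ decaying exponentially at $\pm\infty$. Consider the vectors
$$R_+=\Big(\psi_+(1),\psi_+'(1),\int_1^\infty\psi_+\Big),\qquad R_-=\Big(\psi_-(1),\psi_-'(1),-\int_{-\infty}^1\psi_-\Big).$$
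The cone $\mathcal C=\{cR_-(V+gh):c,g\in\mathbb R\}$ is a smooth image of $\mathbb R^2$, so it is a null set in $\mathbb R^3$. The event $\mathcal B_\lambda=\{R_+\in\mathcal C\}$ is invariant under $V\mapsto V+gh$. It occurs if $\lambda$ is an eigenvalue whose eigenfunction has integral zero. By Lemma 3.1, it suffices to prove that $P(\mathcal B_\lambda)=0$.

Perturb $V$ by $v\in C_c^\infty(1,2)$, keeping $\psi_+$ fixed on $[2,\infty)$. This does not change $\mathcal C$. Let $\chi(\cdot,y)$ be the solution with data $(0,1)$ at $y$. The derivative of $R_+$ in the direction $v$ is
$$-\int_1^2v(y)\psi_+(y)\Big(\chi(1,y),\ \partial_x\chi(1,y),\ \int_1^y\chi(x,y)dx\Big)dy .$$
As functions of $y$, the first two entries are independent solutions of the homogeneous equation, while the third solves $-w''+(V-\lambda)w=1$. The three are therefore linearly independent on $(1,2)$. Since $\psi_+$ has isolated zeros, the derivative maps onto $\mathbb R^3$.

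Hence, for some triple $h_1,h_2,h_3$ in a fixed countable dense subset of $C_c^\infty(1,2)$, the map $(g_1,g_2,g_3)\mapsto R_+(V+\sum g_ih_i)$ has a nonzero Jacobian at $0$. For a given triple, consider the event that this Jacobian is nonzero and $\mathcal B_\lambda$ occurs. By the inverse function theorem, it meets each space $V+\operatorname{span}(h_1,h_2,h_3)$ in a Lebesgue null set. By Fubini's theorem and the equivalence of the shifted laws, it has probability zero. ∎

**Theorem 4.1** For every $I$, almost surely $\sum_{\lambda_n\in I}|\phi_n(0)|\,\|\phi_n\|_1<\infty$ and
$$\lim_{R\to\infty}\frac1{2R}\#\{n:\lambda_n\in I,\ |a_n|>e^{-R}\}=\kappa(I).$$

**Proof:** Let $\Gamma\ge0$. Multiplying each term below by $1=\iint h(y+x)\phi_n(y)^2dy\,dx$ and using stationarity, we get the Palm formula
$$E\sum_{\lambda_n\in I}\Gamma(\lambda_n,\phi_n)=E_I\int\Gamma(\lambda,\phi(\cdot+x))\,dx.\tag{4.1}$$
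Let $L_-$ and $L_+$ be the minimum and maximum of $L$ on $I$, and let $\varepsilon<L_-/5$. Let $x(\phi)$ be the median of the density $\phi^2$, and put $x_n=x(\phi_n)$. We have $|x(\phi)|\le CD_\varepsilon$ and $\|\phi\|_1^2\le CD_\varepsilon$. By (4.1), the series in the theorem has mean $E_I\|\phi\|_1^2<\infty$.

Next, consider the set of $x$ for which
$$\big|\log|\phi(x)|+L(\lambda)|x-x(\phi)|\big|>3\varepsilon|x-x(\phi)| .$$
It lies in the union of $[-CD_\varepsilon,CD_\varepsilon]$ and $\{x:|\phi(x)|\le e^{-\varepsilon|x|}|\Phi(x)|\}$. By Lemma 2.2, its measure is at most
$$CD_\varepsilon+C\sum_j\min(1,K_je^{-\varepsilon|j|}).$$
This is $P_I$-integrable, because Lemma 3.1 gives $P_I(K_j>e^{\varepsilon|j|/2})\le Cj^{-2}$ for $j\ne0$. By (4.1), almost surely all but finitely many $n$ with $\lambda_n\in I$ satisfy
$$\big|\log|\phi_n(0)|+L(\lambda_n)|x_n|\big|\le3\varepsilon|x_n|.\tag{4.2}$$
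Put $b=|\int\phi|$ and $b_n=|\int\phi_n|$. Since $E_I\log^+b<\infty$, formula (4.1) also shows that $b_n\le e^{\varepsilon|x_n|}$ for all but finitely many such $n$.

The points $x_n$, with marks $(\lambda_n,b_n)$, form a stationary ergodic marked point process. By (4.1) and the ergodic theorem, for $\delta\ge0$,
$$\frac1{2r}\#\{n:\lambda_n\in I,\ |x_n|\le r,\ b_n\ge\delta\}\to P_I(b\ge\delta)\quad\text{a.s.}$$
Combining this with (4.2), we see that all limit points of the ratio in the theorem lie between
$$\frac{P_I(b\ge\delta)}{L_++3\varepsilon}\quad\text{and}\quad\frac{N(I)}{L_--4\varepsilon}$$
for every $\delta>0$. As $\delta,\varepsilon\to0$, these bounds tend to $N(I)/L_+$ and $N(I)/L_-$, by Lemma 4.1. Finally, subdivide $I$ and use the continuity of $L$. ∎

We now express the count in terms of the observations.

**Theorem 4.2** The process $U(t)=u(2t,0)$ has a version that is holomorphic on $\operatorname{Re}t>0$. Almost surely, for every real $\lambda$, the limit
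$$a(\lambda)=\lim_{\varepsilon\downarrow0}\frac\varepsilon{\sqrt{2\pi}}\int_{\mathbb R}e^{-\varepsilon^2s^2/2}e^{(1+is)\lambda}U(1+is)\,ds\tag{4.3}$$
exists. It equals $a_n$ if $\lambda=\lambda_n$, and it is zero if $\lambda$ is not an eigenvalue. Consequently, for every $I$,
$$\hat\kappa_R(I):=\frac1{2R}\#\{\lambda\in I:|a(\lambda)|>e^{-R}\}\to\kappa(I)\quad\text{a.s. as }R\to\infty.\tag{4.4}$$

**Proof:** Put $a_{nj}=\phi_n(0)\int_j^{j+1}\phi_n$. By (2.7) and stationarity, $E\sum_ne^{-t\lambda_n}\phi_n(x)^2=\Lambda(t)$ for every $x$. Hence
$$E\sum_ne^{-t\lambda_n}|a_{nj}|\le\Lambda(t),\qquad t>0.\tag{4.5}$$
Thus $U_j(t)=\sum_na_{nj}e^{-t\lambda_n}$ is holomorphic on $\operatorname{Re}t>0$, both almost surely and as a function with values in $L^1(P)$.

For real $t$ we have $U_j(t)=\int_j^{j+1}p_t(0,y)dy$ almost surely. Indeed, the two expressions for the kernel of $e^{-t\mathcal H}$ agree almost everywhere, and stationarity allows us to take $x=0$.

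Fix $t_0,\beta>0$. The function $\log E|U_j(t)|$ is subharmonic on the strip $t_0\le\operatorname{Re}t\le t_0+\pi/\beta$. By (4.5) it is bounded above there, uniformly in $j$. By (2.3) it is at most $C-cj^2$ on the real segment. The maximum principle in the two half-strips gives
$$E|U_j(t)|\le C\exp\big(-cj^2\sin(\beta(\operatorname{Re}t-t_0))\,e^{-\beta|\operatorname{Im}t|}\big).$$
So $\sum_jU_j$ converges almost surely in $L^1_{\rm loc}$ of the half-plane, and hence locally uniformly. Its sum is the required version of $U$.

With $t_0=1/2$ and $\beta=1/12$, the last bound gives $E|U_j(1+is)|\le C(1+|j|)^{-4}e^{|s|/6}$. Together with (4.5), this shows that almost surely
$$\sum_jj^2\int e^{-|s|/4}|U_j(1+is)|ds<\infty,\qquad\sum_j\frac1{1+j^2}\sum_ne^{-\lambda_n}|a_{nj}|<\infty.\tag{4.6}$$

Let $j_\varepsilon=e^{1/(8\varepsilon^2)}$. Since $|s|/4-\varepsilon^2s^2/2\le1/(32\varepsilon^2)$, the $U_j$ with $|j|>j_\varepsilon$ contribute $O(j_\varepsilon^{-2}e^{1/(32\varepsilon^2)})=o(1)$ to (4.3). The others contribute
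$$\sum_{|j|\le j_\varepsilon}\sum_na_{nj}\,e^{\lambda-\lambda_n}e^{-(\lambda-\lambda_n)^2/(2\varepsilon^2)} .$$
By (4.6), the terms with $|\lambda_n-\lambda|>1$ sum to $O(j_\varepsilon^2e^{-1/(2\varepsilon^2)})=o(1)$. For the remaining terms, the first claim of Theorem 4.1 permits dominated convergence. This proves the statement about (4.3). Then (4.4) follows from Theorem 4.1, because the eigenvalues are simple. ∎

## 5. Determination of $f$ given $N/L$

We first show that the density of states determines the law of a Gaussian potential. Conditions (A1) and (A2) are not needed here. The function $A$ in the proof is modelled on the $A$-function that Simon (1999) introduced for a deterministic potential.

**Theorem 5.1** Let $\mu,\tilde\mu$ be symmetric measures that integrate $(1+k^2)^{-1}$. Define $\Lambda,\tilde\Lambda$ by the Brownian bridge formula in (2.4). Then $\sqrt{4\pi t}\,\Lambda(t)\to1$ as $t\to0$. If $\Lambda(t)=\tilde\Lambda(t)$ for all small $t>0$, then $\mu=\tilde\mu$.

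**Proof:** *Step 1. Expansion.* Write $\Lambda=(4\pi t)^{-1/2}+\Lambda_2+\Lambda_4+\cdots$, where $\Lambda_n$ is the term containing $Q_t^{n/2}$. Suppose first that $\mu$ has compact support, and put $\gamma(x)=\int\cos(kx)\mu(dk)$. For an even function $w$ let
$$M_w(x_1,\dots,x_n)=\sum_\pi\prod_{\{i,j\}\in\pi}w(x_i-x_j),$$
where the sum runs over the $(n-1)!!$ pairings of $\{1,\dots,n\}$. Then
$$\Lambda_n(t)=\frac{(4\pi t)^{-1/2}}{n!}\int_{[0,t]^n}\mathbf E_{0,0}M_\gamma(B_{s_1},\dots,B_{s_n})\,ds .$$
The increments of the bridge are invariant under cyclic time shifts. So we may set $s_1=0$ at the cost of a factor $t$, and then order the other times. The heat kernel at $y$ has Laplace transform $e^{-p|y|}/(2p)$ at $p^2$. Therefore
$$\int_0^\infty e^{-p^2t}\Lambda_n(t)\frac{dt}t=\frac1{n(2p)^n}\int M_\gamma(x)e^{-p\,l(x)}dx,\qquad l(x)=\sum_{i=1}^n|y_i|.\tag{5.1}$$
Here $y_i=x_{i+1}-x_i$ with $x_{n+1}=x_1$, and the integral is over $\mathbb R^n$ modulo common translations. Any $n-1$ of the edges $y_i$ can serve as coordinates. Note that $2|x_i-x_j|\le l(x)$ for all $i,j$.

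*Step 2. Integration by parts.* For a constant $b$, put
$$w(x)=\int\frac{\cos kx}{1+k^2}\mu(dk)+b\cosh x,\qquad|w|_\tau=\max_{|x|\le\tau/2}|w(x)| .$$
Then $w-w''=\gamma$, so that $M_\gamma=\prod_i(1+\partial_i)M_w$. For large $p$, move these operators onto $\prod_ie^{-p|y_i|}$.

Each $\partial_i$ acts on one of two adjacent edges. An edge differentiated once gives a factor $\pm p\operatorname{sgn}y_i$, and an edge differentiated twice gives $\pm(p^2-2p\delta_0(y_i))$. The products are well defined, because a term containing a delta function also contains an undifferentiated edge.

There are at most $6^n$ terms. Consider one in which $r$ of the operators act as the identity and $d$ delta functions occur. Its contribution to (5.1) is $2^{d-n}p^{-r-d}/n$ times an integral of $\pm M_we^{-pl}$ over a space of dimension $k=n-1-d$. The sign depends only on the signs of the edges.

Let $n\ge4$. Then $k\ge1$, since $d\le n/2$. On this space $l$ is a norm whose unit ball has volume at most $2^k/k!$. In polar coordinates, the integral is the Laplace transform of a continuous function bounded by
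$$\frac{2^k\tau^{k-1}}{(k-1)!}\max_{l(x)=\tau}|M_w(x)|.$$
The factor $p^{-r-d}$ integrates this function $r+d$ times. Hence (5.1) equals $\int_0^\infty e^{-p\tau}A_n(\tau)d\tau$, where $A_n$ is continuous, depends linearly on $M_w$, and satisfies
$$|A_n(\tau)|\le\frac{6^ne^\tau\tau^{n-2}}{(n-2)!}\max_{l(x)\le\tau}|M_w(x)|\le\frac{6^ne^\tau\tau^{n-2}(n-1)!!}{(n-2)!}\,|w|_\tau^{n/2}.\tag{5.2}$$
For $n=2$, direct calculation gives
$$A_2(\tau)=\frac{w(0)-w(\tau/2)}2+\frac18\int_0^\tau(\tau-s)w(s/2)\,ds.\tag{5.3}$$

Now $e^{-p\tau}$ is the Laplace transform at $p^2$ of $\tau(4\pi t^3)^{-1/2}e^{-\tau^2/4t}$. Therefore
$$\sqrt{4\pi t}\,\Lambda_n(t)=\int_0^\infty\tau e^{-\tau^2/4t}A_n(\tau)d\tau .$$
This identity extends to general $\mu$ by truncation, since the left side converges monotonically and the functions $w$ converge uniformly. It shows in particular that $A_n$ does not depend on $b$.

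For $b=0$ the function $w$ is bounded, and (5.2) and (5.3) give $\sum_n|A_n(\tau)|\le Ce^{C\tau^2}$. So $A=\sum_nA_n$ is continuous and, for small $t$,
$$\sqrt{4\pi t}\,\Lambda(t)=1+\int_0^\infty\tau e^{-\tau^2/4t}A(\tau)d\tau .$$
This proves the first claim. The integral is a Laplace transform in the variable $\tau^2$, so $\Lambda=\tilde\Lambda$ implies $A=\tilde A$.

*Step 3. Uniqueness.* Choose the constants $b,\tilde b$ so that $w(0)=\tilde w(0)=0$. Suppose that $w=\tilde w$ on $[0,\tau_0/2]$ for some $\tau_0\ge0$. We claim that
$$\sum_{n\ge4}|A_n(\tau)-\tilde A_n(\tau)|\le o(1)\,|w-\tilde w|_\tau\qquad\text{as }\tau\downarrow\tau_0.\tag{5.4}$$
For $l(x)\le\tau\le\tau_0+1$ we have $|M_w-M_{\tilde w}|\le C^n(n-1)!!\,|w-\tilde w|_\tau$. Apply the first bound in (5.2) to this difference. By dominated convergence in $n$, it suffices to prove (5.4) for each $n$ separately. If $\tau_0=0$, the factor $\tau^{n-2}$ does so.

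Let $\tau_0>0$. The difference $M_w-M_{\tilde w}$ vanishes unless $2\operatorname{diam}(x)>\tau_0$, where $\operatorname{diam}(x)=\max|x_i-x_j|$. In particular it vanishes for $l(x)\le\tau_0$. A term with $r+d\ge1$ is integrated at least once in $\tau$, so it gains a factor $\tau-\tau_0$.

The terms with $r=d=0$ come from the pointwise derivative
$$\partial_1\cdots\partial_ne^{-pl}=(-p)^n\Big(\prod_i\partial_il\Big)e^{-pl}$$
on the set where all $y_i\ne0$. Since $\partial_il=\operatorname{sgn}y_{i-1}-\operatorname{sgn}y_i$, their sum vanishes unless the closed path $x_1,\dots,x_n,x_1$ changes direction at every vertex. For $n\ge4$, such a path has $2\operatorname{diam}(x)<l(x)$, because equality allows only two changes of direction. After rescaling to the sphere $\{l=1\}$, only the set
$$\{x:\tau_0/\tau<2\operatorname{diam}(x)<1\}$$
contributes. Its measure tends to zero as $\tau\downarrow\tau_0$. This proves (5.4).

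From $A=\tilde A$, (5.3) and (5.4) we obtain $|(w-\tilde w)(\tau/2)|\le\frac12|w-\tilde w|_\tau$ for all $\tau$ slightly larger than $\tau_0$. So $w=\tilde w$ on a larger interval. By continuity, $w=\tilde w$ everywhere. Since $w-w''$ is the Fourier transform of $\mu$ in the sense of distributions, $\mu=\tilde\mu$. ∎

**Theorem 5.2** If $f$ and $\tilde f$ satisfy (A1) and (A2) and $\kappa=\tilde\kappa$, then $f=\tilde f$ almost everywhere.

**Proof:** By (3.1), the positive continuous functions $L$ and $\tilde L$ both solve $\Delta L=2\pi\kappa L$. Suppose that $L/\tilde L$ is not constant. Choose $c$ so that $v=L-c\tilde L$ takes both signs, and choose $z_0$ with $v(z_0)=0$. Since $\Delta v=2\pi\kappa v$ and $\kappa\ge0$, both $v^+$ and $v^-$ are subharmonic.

We use the monotonicity formula of Alt, Caffarelli and Friedman (1984). It states that if $v^\pm$ are nonnegative continuous subharmonic functions in the plane, with product zero and both vanishing at $z_0$, then
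$$r^{-4}\int_{|z-z_0|<r}|\nabla v^+|^2\int_{|z-z_0|<r}|\nabla v^-|^2$$
is nondecreasing in $r$. It is positive for some $r$, because neither $v^+$ nor $v^-$ is constant. By Caccioppoli's inequality and (3.1), each integral is at most $C\sup_{|z-z_0|<2r}v^2=O(r)$. So the expression tends to zero as $r\to\infty$, a contradiction.

Hence $L=c\tilde L$ and $N=c\tilde N$. By (2.7) and the first claim of Theorem 5.1, $c=1$. The second claim of that theorem gives $f=\tilde f$. ∎

## 6. Estimation of the covariance and of $m$, $H_j$, $\sigma_j$ when all are unknown

**Theorem 6.1** Let $t_1,t_2,\dots$ be distinct positive times with a limit point in $(0,\infty)$. Let $P_f$ be the law of $Y=(u(t_i,0))_{i\ge1}$, where $u$ is the solution of (1.2).

(i) There is a function of $Y$, not depending on $f$, which equals $f$ almost surely under $P_f$ for every $f$ satisfying (A1) and (A2). In particular, these laws are mutually singular.

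(ii) There are estimators $\hat v_n(x)$, based on $u(t_1,0),\dots,u(t_n,0)$, such that for every such $f$, almost surely
$$\hat v_n(x)\to EW_x^2\quad\text{locally uniformly in }x.$$

(iii) There are estimators $\hat m_n,\hat H_{jn},\hat\sigma_{jn}$, based on the same observations, such that for every model (1.1), almost surely $\hat m_n=m$ for all large $n$ and
$$\hat H_{jn}\to H_j,\qquad\hat\sigma_{jn}\to\sigma_j,\qquad j=1,\dots,m .$$

**Proof:** (i) By the identity theorem, $Y$ determines the holomorphic function $U$. By (4.4) it determines $\kappa(I)$ for all $I$ with rational endpoints. By Theorem 5.2 it determines $f$, up to a null set.

We also need measurability. The evaluation map $U\mapsto Y$ is continuous and injective, so its inverse is Borel by the Lusin–Souslin theorem. Set $a(\lambda)=0$ when (4.3) is undefined. Then $a(\lambda)$ is jointly Borel in $(U,\lambda)$, and $\{\hat\kappa_R(I)\ge c\}$ is a projection of a Borel set. Hence the family $\hat\kappa$ of lower limits in (4.4), over integer $R$ and rational $I$, is a universally measurable function of $Y$.

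(ii) We pass to finite samples by a minimax argument in the spirit of Kraft (1955). Let $\nu(dk)=dk/(\pi(1+k^2))$. For an integer $M\ge1$, let $\mathcal F_M$ be the set of even $f\ge0$ with
$$\|f\|_{L^{1+1/M}(\nu)}\le M,\qquad\int f^{-1}(1+k^2)^{-M}dk\le M .$$
These sets increase and exhaust our class. Each is convex, closed and bounded in $L^{1+1/M}(\nu)$, so it is compact and metrizable in the weak topology.

On $\mathcal F_M$, the variance $EW_x^2$ is continuous in $f$. By the uniform bound (2.1), so is the law of $W$ in $C(\mathbb R)$. The Dirichlet approximations of $u(t_i,0)$ are continuous functions of $W$. By (2.2) and Lemma 2.1, they converge in mean uniformly on $\mathcal F_M$. Thus $f\mapsto P_f$ is weakly continuous on $\mathcal F_M$.

Let $\mathcal K\subset\mathcal F_M$ be compact and let $\vartheta:\mathcal K\to\mathbb R^d$ be continuous. Let $\mathcal T$ be the space of bounded continuous $\mathbb R^d$-valued functions of finitely many coordinates of $Y$. We claim that
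$$\inf_{T\in\mathcal T}\ \max_{f\in\mathcal K}E_f|T(Y)-\vartheta(f)|^2=0.\tag{6.1}$$

For a probability measure $\Pi$ on $\mathcal K$, put
$$\mathcal R(T,\Pi)=\int E_f|T-\vartheta(f)|^2\,\Pi(df).$$
Choose a Borel version of $\hat\kappa$ under $\int P_f\Pi(df)$. For $\Pi$-almost every $f$ it equals $\kappa_f$ almost surely under $P_f$. Thus $f\mapsto\kappa_f$ is Borel and injective on a Borel set of full $\Pi$-measure, and its inverse is Borel. So, under the joint law, $\vartheta(f)$ is almost surely a bounded Borel function of $Y$. Since $\mathcal T$ is dense in $L^2$, we have $\inf_T\mathcal R(T,\Pi)=0$.

The function $\mathcal R$ is convex in $T$. It is affine and continuous in $\Pi$, which ranges over a compact convex set. Under these conditions the minimax theorem of Fan (1953) gives $\inf_T\max_\Pi\mathcal R=\max_\Pi\inf_T\mathcal R$. This proves (6.1).

Apply (6.1) with $\mathcal K=\mathcal F_M$ and $\vartheta(f)=(EW_{j/M}^2)_{|j|\le M^2}$. We obtain an estimator $T_M$ with maximal risk at most $2^{-M}$. It uses the first $n_M$ observations, and we may take $n_M$ strictly increasing. For $n_M\le n<n_{M+1}$, let $\hat v_n$ be the linear interpolation of $T_M$. A given $f$ lies in $\mathcal F_M$ for all large $M$. So the squared errors are almost surely summable in $M$, and (ii) follows.

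(iii) Consider the models (1.1) with
$$m\le M,\qquad\tfrac1M\le H_j\le1-\tfrac1M,\qquad H_{j+1}-H_j\ge\tfrac1M,\qquad\tfrac1M\le\sigma_j\le M .$$
This compact parameter set is mapped continuously into some $\mathcal F_{M'}$. The map is injective, because distinct powers of $|k|$ are linearly independent. Hence
$$\vartheta=(m,H_1,\sigma_1,\dots,H_m,\sigma_m,0,\dots,0)\in\mathbb R^{2M+1}$$
is a continuous function on its compact image. Apply (6.1), argue as in (ii), and round the first coordinate to the nearest integer. ∎

**Remarks.** Suppose that the coefficient $1/2$ in (1.2) is replaced by $\theta/2$, with $\theta>0$ unknown. Rescaling space restores (1.2), with $\sigma_j$ replaced by $\sigma_j\theta^{(H_j-1)/2}$. So $\hat m_n$ and $\hat H_{jn}$ remain strongly consistent.

The estimator (4.4) is explicit, but the estimators in (ii) and (iii) come from an existence argument. The proof uses analytic continuation of exact data. It gives neither a rate of convergence nor stability under measurement error.

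## References

Alt, H.W., Caffarelli, L.A. and Friedman, A. (1984) Variational problems with two phases and their free boundaries, *Trans. Amer. Math. Soc.*, **282**, 431–461.

Avetisian, D. and Ralchenko, K. (2020) Ergodic properties of the solution to a fractional stochastic heat equation with an application to diffusion parameter estimation, *Mod. Stoch. Theory Appl.*, **7**, 339–356.

Avetisian, D. and Ralchenko, K. (2023) Parameter estimation in mixed fractional stochastic heat equation, *Mod. Stoch. Theory Appl.*, **10**, 175–195.

Caro, P., Helin, T., Kujanpää, A. and Lassas, M. (2018) Correlation imaging in inverse scattering is tomography on probability distributions, arXiv:1805.05747.

Caro, P., Helin, T. and Lassas, M. (2016) Inverse scattering for a random potential, arXiv:1605.08710.

Cârstea, C.I. (2026) A note on several inverse problems with generally random coefficients, arXiv:2605.20004.

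Cheridito, P. (2001) Mixed fractional Brownian motion, *Bernoulli*, **7**, 913–934.

Cialenco, I. and Kim, H.-J. (2020) Parameter estimation for discretely sampled stochastic heat equation driven by space-only noise, arXiv:2003.08920.

Dumaz, L. and Labbé, C. (2022) Anderson localization for the 1-d Schrödinger operator with white noise potential, arXiv:2212.04862.

Eckhardt, J., Gesztesy, F., Nichols, R. and Teschl, G. (2013) Weyl–Titchmarsh theory for Sturm–Liouville operators with distributional potentials, *Opuscula Math.*, **33**, 467–563.

Fan, K. (1953) Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39**, 42–47.

Fischer, W., Leschke, H. and Müller, P. (2000) Spectral localization by Gaussian random potentials in multi-dimensional continuous space, *J. Stat. Phys.*, **101**, 935–985.

Gaudreau Lamarre, P.Y. and Pan, Y. (2025) On the spectral geometry and small time mass of Anderson models on planar domains, preprint.

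Hu, Y., Huang, J., Nualart, D. and Tindel, S. (2015) Stochastic heat equations with general multiplicative Gaussian noises: Hölder continuity and intermittency, *Electron. J. Probab.*, **20**, no. 55.

Kotani, S. (1984) Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators, in *Stochastic Analysis (Katata/Kyoto, 1982)*, North-Holland, Amsterdam, 225–247.

Kotani, S. and Simon, B. (1987) Localization in general one-dimensional random systems II, *Comm. Math. Phys.*, **112**, 103–119.

Kraft, C. (1955) Some conditions for consistency and uniform consistency of statistical procedures, *Univ. California Publ. Statist.*, **2**, 125–142.

Li, Y., Hu, Y. and Yan, L. (2026) Exact temporal variations and parameter estimation for space–time fractional stochastic heat equations driven by multiplicative noise, arXiv:2610.04564.

Mishura, Y. and Zili, M. (2018) *Stochastic Analysis of Mixed Fractional Gaussian Processes*, ISTE Press and Elsevier, London.

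Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces, in *Lecture Notes in Math.*, **1206**, Springer, Berlin, 167–241.

Prakasa Rao, B.L.S. (2025) Parameter estimation for generalized mixed fractional stochastic heat equation, arXiv preprint.

Ruelle, D. (1979) Ergodic theory of differentiable dynamical systems, *Publ. Math. IHÉS*, **50**, 27–58.

Simon, B. (1999) A new approach to inverse spectral theory, I. Fundamental formalism, *Ann. of Math.*, **150**, 1029–1057.

van Zanten, H. (2007) When is a linear combination of independent fBm's equivalent to a single fBm?, *Stochastic Process. Appl.*, **117**, 57–70.
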